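# How Fast Can Probabilistic Black-Box Checking Converge? A Triply Exponential Example and the Optimal Growth Rate for Bounded Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic black-box checking (ProbBBC) learns a deterministic Markov decision process from a stochastic system, synthesizes a strategy on it, and validates the result statistically. Its analysis gives convergence with probability 1, but no rate. We ask how slow it can be, and how fast any replacement can be.

First, we give a Markov chain with $2n+2$ states on which the number of rounds of the ProbBBC refinement loop has median $\exp(\exp(\Omega(2^n)))$ and infinite mean. This holds for a fixed significance level and a sufficiently large fixed sample size. We assume that the learning phase makes no structural errors and takes boundedly many samples per round.

Second, we determine, up to a factor $2^{O(n)}$, the worst-case number of system steps needed to find a near-optimal strategy for a bounded property. For fixed alphabets with at least two inputs and $b\ge2$ outputs, a known bound $n$ on the number of states, and any horizon $n\le H\le 2^n$, this number is $\Theta(\kappa)^{(b-1)n}$. Here $\kappa$ is the least integer $\kappa\ge2$ with $\kappa^\kappa\ge H/n$. The upper bound does not limit computation time.

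## 1 Introduction

Embedded software is often tested without access to its internals, and noise from networks or sensors makes its behavior random. Each test occupies the real device, so it matters how many tests a method needs.

Shijubo, Waga, and Suenaga [1] extended black-box checking [2] to such systems. Their method, *ProbBBC*, assumes that the system under test (SUT) is a finite *deterministic* Markov decision process (MDP): its outputs are random, but the observed trace determines its state. The method cycles through three phases.

- **Learning** builds a hypothesis MDP with the algorithm $\mathrm{L}^*_{\mathrm{MDP}}$ [3].
- **Synthesis** computes a strategy that maximizes the probability of the specification on the hypothesis.
- **Validation** runs this strategy on the SUT. If the result contradicts the hypothesis, it returns a witness trace to the learner.

The guarantees in [1] are asymptotic, while the experiments suggest polynomial running time on random grid worlds. In this paper, we study how far the guarantees can be strengthened in the worst case. Two examples show the obstacles.

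**Example 1.1 (an obstacle for ProbBBC).** A system tosses $n$ fair coins and then outputs zeros. A hypothesis that tosses coins forever is refuted at once by validation. However, ProbBBC returns a *shortest* statistically significant trace, and among the roughly $2^n$ short traces, one is nearly always significant by accident. Samples accumulate, so these accidents fade very slowly. They hide the real witnesses for triply exponential time.

**Example 1.2 (an obstacle for every method).** A system consists of a sequence of chambers. In each, the tester must imitate a secret automaton with about $\kappa$ states until a rare output opens the next chamber. A mistake leads silently to a trap. The tester must either guess the whole automaton or leave unusually early, and we balance these so that both are unlikely.

Example 1.1 exploits one design choice of ProbBBC. We show that Example 1.2 is, up to a factor $2^{O(n)}$, as hard as the problem gets.

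*Summary of the contributions.*

- Under explicit assumptions on the learning phase, the almost-sure termination of the ProbBBC loop cannot be improved to a finite mean, or to a median below triply exponential (Theorem 4.2).
- For fixed alphabets and $n\le H\le2^n$, every tester needs $(c\kappa)^{(b-1)n}$ steps, for a constant $c>0$ (Theorem 5.1).
- A tester that knows $n$ and has unlimited computation needs only $(C\kappa)^{(b-1)n}$ steps, for a constant $C$. It handles all formulas of horizon $H$ at once (Theorem 6.1).

*Outline.* Section 2 discusses related work, and Section 3 fixes notation. Sections 4–6 prove the three results, and Section 7 concludes.

## 2 Related Work

Table 1 compares worst-case bounds. To our knowledge, its first two rows were the best available without further assumptions on the SUT.

*Table 1. Steps needed for fixed alphabets and constant accuracy.*

| Source | Horizon | Bound |
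|---|---|---|
| Combination locks [4, 10] | $H\ge n$ | at least $2^{\Omega(n)}$ |
| Enumerating discretized models, cf. [9] | $H\ge n$ | at most $H^{O(n)}$ |
| **Ours** | $H=n\log n$ | $\Theta(\log\log n/\log\log\log n)^{(b-1)n}$ |
| **Ours** | $H=n^{\gamma}$, fixed $\gamma>1$ | $\Theta(\log n/\log\log n)^{(b-1)n}$ |
| **Ours** | $H=2^n$ | $\Theta(n/\log n)^{(b-1)n}$ |

For non-stochastic systems, the worst-case cost is $2^{\Theta(n)}$, by the bounds of Vasilevskii [5] and Chow [6] used in [2]. Our validation test has the shape of their W-method: reach a state, take a transition, and run a distinguishing experiment.

Deterministic MDPs are also studied as *regular decision processes*. Ronca and De Giacomo [7] give bounds polynomial in reachability, distinguishability, and minimum-probability parameters. Deb et al. [8] weaken the distinguishability requirement for offline learning. Our bounds involve no such parameters.

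We borrow several ideas. The unreliability of repeated tests at a fixed level is classical [11]. Our exploration analysis uses Edmonds' branching algorithm [13] with Fulkerson's dual solution [14], a close relative of the cycle hierarchy of Freidlin and Wentzell [15]. It also uses the loop-erasure identity behind Wilson's algorithm [16]. Combining an informative experiment with a Bayesian mixture is a standard scheme; see [18].

## 3 Preliminaries

### 3.1 Model of systems and specification logic

An MDP $M$ has finitely many states, an initial state $q_0$, a set of $a$ inputs, and a set of $b$ outputs. Each state is labeled with an output, which is a set of atomic propositions. The MDP is *deterministic* if, for every state and input, the possible successors have distinct labels.

We write $M(o\mid q,i)$ for the probability of output $o$ after input $i$ in state $q$. The initial output is fixed, so we omit it and regard a *trace* as a word of input–output pairs. A trace $x$ determines a state $q(x)$. To define $q(x)$ for all traces, we fix arbitrary successors for outputs of probability zero.

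A *strategy* chooses the next input from the trace so far. A *step* feeds one input. An LTL formula has *horizon* $H$ if the first $H$ steps determine its truth. Such formulas are safety formulas.

A *tester* may reset the SUT and feed it inputs adaptively, and it sees only outputs. A *run* is the part of the interaction between two resets.

> **Near-optimal strategy synthesis problem.**
> INPUT: A number $n$, a black-box deterministic MDP with at most $n$ states, and a formula $\varphi$ of horizon $H$.
> PROBLEM: With probability at least $2/3$, return a strategy whose probability of satisfying $\varphi$ is within $1/4$ of the maximum.

Let $\mathrm{Cost}(n,H)$ be the least number of steps within which some tester solves all these instances.

### 3.2 The refinement loop of ProbBBC

ProbBBC stores all observed traces and their prefixes in a multiset $\mathcal S$. It has a sample size $N$ and a significance parameter $\delta$. One *round* of its loop [1, Section 4] is as follows.

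- **(A)** Learn a hypothesis.
- **(B)** Compute an optimal strategy for the hypothesis and its predicted satisfaction probability.
- **(C)** Add $N$ runs of this strategy to $\mathcal S$. Compare their satisfaction frequency with the prediction by a t-test.
- **(D)** If the test rejects, return a shortest *flagged* trace of $\mathcal S$ to (A).

Suppose input $i$ has been fed $l$ times after trace $x$. The trace $xio$ is flagged if the observed frequency of $o$ differs from its probability in the hypothesis by more than $\sqrt{\ln(2/\delta)/(2l)}$.

The loop ends, and equivalence testing begins, when the t-test accepts or no trace is flagged. A constant sample that differs from the prediction has an infinite t-statistic, which we count as rejection.

## 4 Slow convergence of ProbBBC

### 4.1 The system and the assumptions

The chain $C_n$ has one input and the outputs $0,1$. Its initial output is $0$, the next $n$ outputs are independent fair bits, and all later outputs are $0$. It is a deterministic MDP with $2n+2$ states. The specification is $\mathcal X^{n+1}(\text{output}=1)$, which has probability $0$.

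**Assumption 4.1.** The learning phase has the following properties.

1. It starts at most $BN$ runs per round, for a fixed integer $B$.
2. Until it receives a witness of more than $n-2$ steps, its hypothesis has two states, recording the last output, and all four transition probabilities are positive.

Property 2 describes $\mathrm{L}^*_{\mathrm{MDP}}$ when its row comparisons are correct and its representative rows have seen both outputs. Indeed, its rows then have at most $n-1$ steps, so every cell describes a fair bit. Rows differ only in their last output, and no column is added. The termination argument in [1] relies on correct comparisons from some round on; we grant them from the start.

The two optimizations in [1] do not intervene. No trace is impossible in the hypothesis, and the table stays closed and consistent.

### 4.2 The number of rounds

**Theorem 4.2.** *Fix $\delta\in(0,1)$ and $B$. There are $c>0$, $N_0$, and $n_0$ such that, under Assumption 4.1, for all $N\ge N_0$, $n\ge n_0$, and $r\ge1$,*
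$$\Pr(\text{the loop on }C_n\text{ has not ended after }r\text{ rounds})\ \ge\ 0.9\,(rN)^{-\theta},\qquad\theta=\exp(-c2^n).$$
*In particular, the mean number of rounds is infinite, and the median is at least $\lfloor N^{-1}\exp(\tfrac12\exp(c2^n))\rfloor$.*

*Proof.* While property 2 applies, the prediction is positive and the sample in (C) is constantly zero, so the t-test rejects. It therefore suffices to find, in each of the first $r$ rounds, a flagged trace of at most $n-2$ steps. To define the events below, imagine that sampling continues if the loop ends.

Give each output word $v$ of length less than $n$ an independent stack of fair bits. A run that continues beyond $v$ takes its next output from this stack. Let $S_v(l)$ be the number of ones minus the number of zeros among the first $l$ bits of the stack. Put $z=\sqrt{2\ln(2/\delta)}$. The observed frequency of $1$ exceeds $1/2$ by more than the flagging threshold exactly when $S_v(l)>z\sqrt l$.

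Put $\Lambda=16(B+1)$. There is $c_0>0$ such that, for all sufficiently large $m$,
$$\Pr\big(S_v(l)>z\sqrt l\text{ for all }l\in[m,\Lambda m]\big)\ge c_0.\tag{1}$$
Indeed, by the central limit theorem, $S_v(m)>(z+2)\sqrt{\Lambda m}$ has probability bounded away from zero. Independently, by Kolmogorov's inequality, the walk then stays within $2\sqrt{\Lambda m}$ of $S_v(m)$ until time $\Lambda m$ with probability at least $3/4$.

*Epoch* $j$ consists of the rounds $r'$ with $4^j\le r'N<4^{j+1}$. The relevant epochs satisfy $\lfloor\log_4N\rfloor\le j\le\log_4(rN)$. Put $d_j=\min(j,n-3)$ and $m_j=4^j2^{-d_j}\ge2^j$, and let $I_j=[m_j/2,\Lambda m_j/2]$. We use two events.

- $G_j$: whenever (D) runs in epoch $j$, the number of times each word of length $d_j$ has been extended lies in $I_j$.
- $E_j$: there are words $v=0\cdots0$ and $v'=1\cdots0$ of length $d_j$, with arbitrary middle bits, such that $S_v(l)>z\sqrt l$ and $S_{v'}(l)<-z\sqrt l$ for all $l\in I_j$.

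Suppose both hold. The hypothesis assigns the same probability to output $1$ after $v$ and after $v'$. If this probability is at most $1/2$, the trace $v1$ is flagged. Otherwise $v'0$ is flagged. Both have at most $n-2$ steps, as required.

In epoch $j$, there have been at least $4^j$ validation runs and at most $(B+1)4^{j+1}$ runs in total. Chernoff bounds and (1) give
$$\Pr(\neg G_j)\le2^{j+1}e^{-2^j/8},\qquad\Pr(\neg E_j)\le2\exp(-c_02^{d_j-2}).\tag{2}$$

For $j\ge n-3$, the events $E_j$ depend only on the stacks at depth $n-3$. All are increasing in the stacks of words starting with $0$ and decreasing in the others. Harris's inequality [12] says that events monotone in the same direction on independent bits are positively correlated. Hence these events hold together with probability at least
$$\big(1-2\exp(-c_02^{n-5})\big)^{\log_4(rN)}\ge(rN)^{-\theta},$$
for $c=c_0/64$ and large $n$.

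Now condition on the stacks at depth $n-3$. The first $n-3$ outputs of each run remain independent and fair. So (2) still holds for every $G_j$, and for every $E_j$ with $j<n-3$. These bounds sum to at most $0.1$ when $N$ is large. ∎

The proof uses the fact that $\delta$ is fixed, and a quickly decreasing $\delta$ would defeat it. We next ask what the best possible repair can achieve.

## 5 The optimal cost of black-box checking

From now on, $a,b\ge2$ are fixed, and all implicit constants depend only on them. We assume $n\ge2$ and $n\le H\le2^n$. Let $\kappa$ be the least integer $\kappa\ge2$ with $\kappa^\kappa\ge H/n$. By minimality, $\kappa^\kappa\le H^3=2^{O(n)}$.

**Theorem 5.1.** *There are $c,C>0$ such that, for all these $n$ and $H$,*
$$(c\kappa)^{(b-1)n}\le\mathrm{Cost}(n,H)\le(C\kappa)^{(b-1)n}.$$

We prove the lower bound here and the upper bound in Section 6.

### 5.1 A lock whose combination is a sequence of automata

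Let $k=\lfloor(\kappa-1)/(14b^2)\rfloor$. If $k<2$, then $\kappa$ is bounded, and the lower bound follows from $\mathrm{Cost}(n,H)\ge1$ by taking $c$ small. So assume $k\ge2$, and put
$$K=k^{b^2k},\qquad\tau=K^{-4},\qquad D=(k!)^{b(b-1)}\le K.$$
We have $K\ge256$ and $K^{14}\le(\kappa-1)^{\kappa-1}<H/n$.

Name the outputs $0,\dots,b-1$, and name two of the inputs $0$ and $1$. The *goal* is an absorbing state labeled $1$. Every other state emits *noise*: regardless of the input, each nonzero output has probability $\tau$, and $0$ has the remaining probability. The *trap* consists of $b$ states that emit noise forever.

A *chamber* has states $(x,o)$, where $x\in\mathbb Z_k$ is the *position* and $o$ is the label. It works as follows.

- It demands input $1$ at position $0$, and input $0$ elsewhere. Any other input leads to the trap.
- After the demanded input, output $o'$ leads to $(f_{o,o'}(x),o')$. Here $f_{o,0}(x)=x+1$. The $b(b-1)$ maps $f_{o,o'}$ with $o'\ne0$ are secret permutations, so there are $D$ possible secrets $f$.
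- One extra state, the *door*, is a copy of $(0,1)$. It is entered instead of $(0,1)$ when the previous state of this chamber also had label $1$. From the door, after the demanded input, output $1$ leaves the chamber.

The lock has $J=\lfloor(n-b-1)/(bk+1)\rfloor$ chambers with independent uniform secrets. Each is entered at its state $(0,1)$, and leaving the last one leads to the goal. This is a deterministic MDP with at most $n$ states. The specification is $\mathcal X^H(\text{output}=1)$.

### 5.2 Analysis of the lock

For a word $w$ of one or two nonzero outputs, let $F_w$ be the permutation of positions that $w$ induces after an output $0$. Thus $F_o=f_{0,o}$ and $F_{oo'}=f_{o,o'}\circ f_{0,o}$. These permutations determine $f$.

We divide time into *windows* of $\ell=4k\le K/4$ steps. Any prescribed window with $j$ nonzero outputs has probability at least $\tau^j(1-b\tau)^\ell\ge\tau^j/2$.

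**Lemma 5.2.** *For all secrets, the maximum satisfaction probability is at least $0.9$.*

*Proof.* Always feed the demanded input. Since $F_{11}$ is a permutation, from any state some word $0^j111$ with $1\le j\le k$ leaves the chamber. The expected time in a chamber is therefore at most $2\ell\tau^{-3}\le K^{13}$. The expected time to the goal is at most $nK^{13}\le H/10$. Apply Markov's inequality. ∎

**Lemma 5.3.** *A strategy chosen independently of the secret passes a chamber with probability at most $2/D$.*

*Proof.* Run the strategy on pure noise, obtaining outputs $y$ and inputs $u$. This pair is independent of $f$. Given $f$, the outputs determine the positions and the exit time $T_f$. We continue the position recursion beyond $T_f$. The strategy passes exactly when $T_f<\infty$ and $u$ meets every demand until $T_f$.

A *probe* of $(x,w)$ is an occurrence of $0^kw0^k$ in $y$ with position $x$ just before $w$. Say that $y$ *reveals* $f$ if every pair $(x,w)$ is probed by time $T_f$.

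For fixed $(y,u)$, at most one secret is both passed and revealed. To see this, let $f$ and $g$ be two such secrets with $T_f\le T_g$. During $k$ consecutive zeros, input $1$ is demanded exactly once, so $u$ determines the positions at both ends of that stretch. Every probe for $f$ therefore forces the same value of $F_w(x)$ for $g$. Hence $f=g$.

It remains to bound the probability that $y$ does not reveal $f$. Whatever the past, some window of the form $0^jw0\cdots0$ with $k\le j<2k$ probes $(x,w)$. There are at most $kb^2\le K$ pairs. So all are probed in the first $K^{10}$ windows, except with probability $Ke^{-K^2/2}$.

Leaving requires three consecutive labels $1$, possibly including the entry label. It thus happens in these windows with probability at most $\tau^2+K^{10}\ell\tau^3\le K^{-8}+1/(4K)$. The two error terms sum to at most $1/K\le1/D$. ∎

*Proof of the lower bound in Theorem 5.1.* On entering a chamber, condition on the past and on the earlier secrets. The new secret is still uniform, and the future noise is fresh. By Lemma 5.3, a strategy independent of the secrets reaches the goal with probability at most $(2/D)^J$.

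Consider a tester with $T$ steps, hence at most $T$ nonempty runs. Append one run of the strategy it returns. Couple this experiment with the same experiment on pure noise; the two agree until the goal is reached. So the returned strategy has expected satisfaction probability at most $\tau+(T+1)(2/D)^J$.

By Lemma 5.2, a correct tester achieves at least $\frac23(0.9-0.25)>0.43$. Hence $T+1\ge0.4(D/2)^J$. Finally,
$$J\ge\frac n{bk+1}-2,\qquad\ln(D/2)\ge b(b-1)k(\ln k-1)-1,\qquad k\ln k\le n.$$
These give $\ln T\ge(b-1)n\ln k-O(n)$, and $k=\Theta(\kappa)$. ∎

## 6 An optimal tester

### 6.1 Overview of the tester

A *hypothesis* $\hat M$ now assigns an output distribution to every trace and input. It need not have finitely many states.

For a deterministic strategy $s$, let $\hat M_x^s$ be the law of the next $H$ steps when $s$ is started after trace $x$. Define $M_q^s$ likewise for a state $q$. With $\mathrm{TV}$ denoting total variation distance and $\varnothing$ the empty trace, put
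$$\mathrm{Dist}(M,\hat M)=\max_s\mathrm{TV}(M^s_{q_0},\hat M^s_\varnothing).$$

**Theorem 6.1.** *Given $n$, $H$, and $\varepsilon\in(0,1)$, a tester can find a hypothesis with $\mathrm{Dist}(M,\hat M)\le\varepsilon$, with probability at least $2/3$, in $2^{O(n)}\varepsilon^{-6}\kappa^{(b-1)n}$ steps on any deterministic MDP $M$ with at most $n$ states.*

For every formula of horizon $H$, an optimal strategy for such a hypothesis is $2\varepsilon$-optimal for $M$. Taking $\varepsilon=1/8$ completes the proof of Theorem 5.1.

Each test starts with a fixed exploration strategy (Section 6.2) and continues with a strategy computed from the hypothesis (Section 6.3). The learner uses the whole outcome, so no single witness trace is needed (Section 6.4).

### 6.2 Detail of the exploration strategy

A random *module* is a finite controller, drawn by the following independent choices.

- Its size is $m\ge1$ with probability $2^{-m}$, and its states are $1,\dots,m$.
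- Its start state is uniform, and each state gets a uniform input to feed.
- Each pair of a state $j$ and an output is marked *exit* with probability $1/2$. Otherwise it gets a successor $j'$, with probability proportional to $e^{-|j-j'|/(2\kappa)}$.

The *explorer* runs independent modules in sequence, starting the next whenever one exits. Before each step it stops with probability $\lambda=\kappa^{-\kappa}$. Let $\mathrm{reach}(q)$ be the maximum probability of visiting $q$ within $H$ steps.

**Lemma 6.2.** *There is $\rho=2^{-O(n)}\kappa^{-(b-1)n}$, with $\rho\le\lambda$, such that the explorer stops in each state $q$ with probability at least $\rho\cdot\mathrm{reach}(q)$.*

The proof partitions the states into blocks and guesses one module per block. Small blocks are easier to guess, but the walk is less likely to pass through them in order. A random size threshold balances the two losses.

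*Proof.* Assume $q\ne q_0$ and $\mathrm{reach}(q)>0$, since the other cases are immediate. Put $L=\kappa\ln\kappa=\ln(1/\lambda)$.

**Step 1: the conditioned chain.** Let $h(v)$ be the maximum expectation of $(1-\lambda)^{\text{time to hit }q}$ from state $v$. As in any finite discounted MDP [19], one memoryless deterministic strategy $\alpha$ attains all these maxima. Since $\lambda\le\min(1/4,n/H)$, we have $h(q_0)\ge e^{-2n}\mathrm{reach}(q)$.

Let $V=\{v\ne q:h(v)>0\}$. An *edge* is a possible transition under $\alpha$ from $V$ to $V\cup\{q\}$. An edge $e$ from $v$ to $v'$ with output $o$ gets the weight
$$p(e)=(1-\lambda)\,M(o\mid v,\alpha(v))\,h(v')/h(v).$$
These weights define a Markov chain that is absorbed in $q$. The true probability that $\alpha$ follows a walk from $q_0$ to $q$ without stopping is $h(q_0)$ times the walk's weight. The factors $h$ cancel on closed walks, so every return probability is at most $1-\lambda$.

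A *forest on* $S\subseteq V$ chooses one outgoing edge at each vertex of $S$ and has no cycle. Its weight $p(F)$ is the product of its edge weights. Let $Z(S)$ be the total weight of these forests. By the matrix-tree theorem [17], $Z(S)=\det(I-P_S)$, where $P_S$ is the transition matrix restricted to $S$.

By Cramer's rule, $Z(S\setminus\{v\})/Z(S)$ is the expected number of visits to $v$, starting from $v$, before leaving $S$. Hence
$$Z(S\setminus\{v\})\le e^LZ(S).\tag{3}$$

Suppose the path from $u$ in a forest $F$ on $S$ leaves $S$ through edge $e$. Then
$$\Pr(\text{the chain from }u\text{ first leaves }S\text{ through }e)\ge p(F)/Z(S).\tag{4}$$
To see this, insert at each vertex of the path an arbitrary closed walk in $S$ that avoids the earlier path vertices. The resulting walks are distinct. Their total weight telescopes to $p(\text{path})Z(S\setminus\text{path})/Z(S)$, which is at least $p(F)/Z(S)$.

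**Step 2: a hierarchy of clusters.** Give each edge the cost $-\ln p(e)$, and run Edmonds' algorithm. Initially the *clusters* are the singletons of $V$. The *reduced cost* of an edge is its cost minus the prices of the clusters it leaves.

Each new cluster $S$ selects an edge $e_S$ leaving it of least reduced cost, and takes that reduced cost as its price $y_S$. Whenever the selected edges form a cycle among the maximal clusters, the union of that cycle becomes a new cluster. The algorithm stops when no such cycle remains.

Prices and reduced costs stay nonnegative. Any two clusters are nested or disjoint, and each is strongly connected. The cost of $e_S$ is the total price of the clusters inside $S$ that contain its tail.

For any $S\subseteq V$, let $Y(S)$ be the total price of the clusters contained in $S$. A forest on $S$ leaves each of them, and there are at most $b^{|S|}$ forests. Thus
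$$Z(S)\le b^{|S|}e^{-Y(S)}.\tag{5}$$

Conversely, let $S$ be a cluster and $\emptyset\ne R\subseteq S$. We construct a forest on $S\setminus R$, with edges inside $S$, of cost exactly $Y(S\setminus R)$. For a singleton, take the empty forest. Otherwise, treat each child $S'$ of $S$ as follows.

- If $S'$ meets $R$, recurse on $(S',R\cap S')$.
- If not, recurse on $(S',\{\text{tail of }e_{S'}\})$ and add $e_{S'}$. This costs $Y(S')$ in total.

No cycle arises, because following the cycle of children eventually reaches one that meets $R$.

Applying the same rule to the maximal clusters gives a forest on $V\setminus R$ of cost $Y(V\setminus R)$, for every $R\subseteq V$. Let $F$ be this forest for $R=\emptyset$. By induction on the construction, exactly one edge of $F$ leaves each cluster.

So $Z(S\setminus R)\ge e^{-Y(S\setminus R)}$ when $S$ is a cluster or $V$, and $R\ne\emptyset$. Combining this with (3) and (5) gives
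$$\sum_{\text{clusters }S'\subseteq S,\ S'\cap R\ne\emptyset}y_{S'}\ \le\ |R|L+|S|\ln b.\tag{6}$$

**Step 3: cutting into blocks.** Choose $t$ uniformly in $[0,L]$. The *blocks* are the maximal clusters with $|S|-1\le t$. They partition $V$. Let $X$ be the total price of the clusters with $|S|-1>t$.

Clusters of size at most $L$ contribute at most
$$\frac1L\sum_{v\in V}\ \sum_{S\ni v,\ |S|\le L}y_S\le n(1+\ln b)$$
to $\mathbb EX$. Here we applied (6) with $R=\{v\}$ to the largest such cluster containing $v$.

The minimal clusters of size greater than $L$ are disjoint, so a set of at most $n/L$ vertices meets every cluster of size greater than $L$. By (6) with $S=V$, these clusters also contribute at most $n(1+\ln b)$. Therefore $\mathbb EX=O(n)$.

Exactly one edge of $F$ leaves each block. So the path of $F$ from $q_0$ to $q$ crosses distinct blocks $B_1,B_2,\dots$, each in a single stretch. Say that it enters $B_j$ at $u_j$ and leaves through $e_j$.

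A walk from $q_0$ *follows the itinerary* if it first leaves each $B_j$ through $e_j$. By (4) and (5), the chain does so with probability at least
$$\prod_j\frac{p(F|_{B_j})}{Z(B_j)}\ \ge\ \prod_{\text{all blocks }S}\frac{p(F|_S)}{Z(S)}\ \ge\ b^{-n}e^{-X}.\tag{7}$$

**Step 4: guessing a block.** For an edge $e$, let $s_e+1$ be the size of the smallest cluster containing both its ends, with $s_e=\infty$ if there is none. The edge is internal to a block exactly when $s_e\le t$. Order $V$ so that every cluster is an interval. The ends of $e$ are then at most $s_e$ apart.

Let $m=|B_j|$ and $w=\min(m,\kappa)$. A module *fits* $B_j$ if some bijection from $B_j$ to its states maps $u_j$ to the start state, preserves the inputs $\alpha$ and all internal edges, and maps $e_j$ to an exit. Since $B_j$ is strongly connected, a module admits at most one such bijection.

Split $B_j$ into intervals with sizes in $[w,2w)$, and permute the vertices within each interval. This gives at least $(w/e)^m$ bijections, each increasing distances by at most $4\kappa$. The normalizing sum for a successor is at most $\min(m,1+4\kappa)\le5w$. Summing over the bijections,
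$$\Pr(\text{the module fits }B_j)\ \ge\ 2^{-O(m)}\,w^m\prod_{e\text{ internal to }B_j}\frac{\exp(-s_e/(2\kappa))}{w}.$$

At each vertex, call one outgoing edge of least $s_e$ *free*. The factor $w^m$ cancels the denominators of the free edges. Hence the successive modules fit $B_1,B_2,\dots$ with probability at least $2^{-O(n)}e^{-\Gamma}$, where
$$\Gamma=\sum_{e:\,s_e\le t}\Big(\frac{s_e}{2\kappa}+\mathbf 1[e\text{ is not free}]\ln\kappa\Big).$$

Put $x_e=\min(1,s_e/L)$, so that $\Pr(s_e\le t)=1-x_e$. In units of $\ln\kappa$, a free edge contributes at most $x_e/2$ to $\mathbb E\Gamma$. Any other edge contributes $(1-x_e)(1+x_e/2)\le1-x_e/2$.

A vertex has at most $b-1$ non-free edges, and each has $x_e$ at least as large as that of the free edge. So a vertex with a non-free edge contributes at most $b-1$ units, and any other vertex contributes at most $1/2$. Thus $\mathbb E\Gamma\le(b-1)n\ln\kappa$.

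Finally, fix $t$ with $X+\Gamma\le(b-1)n\ln\kappa+O(n)$. When the modules fit, the explorer agrees with $\alpha$ on every walk that follows the itinerary. By (7), it stops in $q$ with probability at least $\lambda h(q_0)2^{-O(n)}e^{-X-\Gamma}$. Since $\lambda=2^{-O(n)}$, the lemma follows. ∎

### 6.3 Detail of the validation phase

Fix a hypothesis $\hat M$. Define the pseudometric $d(x,x')=\max_s\mathrm{TV}(\hat M_x^s,\hat M_{x'}^s)$ on traces, and choose a maximizer $s_{x,x'}=s_{x',x}$. Put
$$\eta=\frac{\varepsilon}{(8+b)H},\qquad\beta=\frac{\rho\eta^2}{20a},\qquad Q=\lceil2n\ln(1/\beta)\rceil^2+a,\qquad\gamma=\frac{\beta\eta^2}{100nQ}.$$
Then $\gamma\ge2^{-O(n)}\varepsilon^5\kappa^{-(b-1)n}$.

A *prefix* is drawn by running the explorer and then, with probability $1/2$, feeding one more uniform input. Let $\mu$ and $\nu$ be its laws under $M$ and $\hat M$.

We cover most of $\nu$ by a few balls. Start with the set $U$ of all traces. While $\nu(U)>\beta$ and some closed $d$-ball of radius $\eta$ contains at least a $1/(2n)$ fraction of the $\nu$-mass of $U$, remove that ball from $U$ and record its center. There are at most $\lceil2n\ln(1/\beta)\rceil$ removals.

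Let $W$ consist of the strategies $s_{c,c'}$ for recorded centers $c,c'$, together with the $a$ constant strategies. Then $|W|\le Q$.

The *test of $\hat M$* draws a prefix $x$ and then runs a strategy $s$ for $H$ steps. A fair coin selects one of two rules.

- Choose $s$ uniformly from $W$.
- Choose $s=s_{x,x'}$, where $x'$ is drawn from $\nu$ conditioned on $U$. If $\nu(U)=0$, use any fixed strategy.

Drawing $x'$ takes no steps on the SUT.

**Lemma 6.3.** *If $\mathrm{Dist}(M,\hat M)>\varepsilon$, then the Kullback–Leibler divergence of the test's outcome under $M$ from its outcome under $\hat M$ exceeds $\gamma$.*

*Proof.* Suppose the divergence is at most $\gamma$. Put $\mathrm{err}(x,s)=\mathrm{TV}(M^s_{q(x)},\hat M^s_x)$. The chain rule and Pinsker's inequality give
$$\mathrm{KL}(\mu\|\nu)\le\gamma,\qquad\mathbb E_{x\sim\mu}\mathbb E_s\,\mathrm{err}^2\le\gamma/2.$$
We have $\|\sqrt\mu-\sqrt\nu\|_2^2\le\mathrm{KL}(\mu\|\nu)$. So every function $g$ with values in $[0,1]$ satisfies $\mathbb E_\nu g\le2\mathbb E_\mu g+2\gamma$, and the same holds with $\mu$ and $\nu$ exchanged. In particular, $\mathbb E_{x\sim\nu}\mathbb E_s\,\mathrm{err}^2\le3\gamma$.

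**The remainder is small.** Suppose $\nu(U)>\beta$, and draw $x,x'$ independently from $\nu$ conditioned on $U$. They have the same state in $M$ with probability at least $1/n$. Since the removals stopped, $d(x,x')\le\eta$ has probability less than $1/(2n)$.

When the states agree and $d(x,x')>\eta$, one of the two traces has error greater than $\eta/2$ under $s_{x,x'}$. By symmetry, $x$ has such an error with probability at least $1/(4n)$. This gives $\mathbb E_\nu\mathbb E_s\,\mathrm{err}^2\ge\beta\eta^2/(32n)>3\gamma$, a contradiction. Hence $\nu(U)\le\beta$ and $\mu(U)\le3\beta$.

**Most prefixes are good.** Call $x$ *good* if $x\notin U$ and $\mathrm{err}(x,s)\le\eta$ for all $s\in W$. The other traces have $\mu$-mass at most $3\beta+Q\gamma/\eta^2\le4\beta$.

Let $x,x'$ be good with $q(x)=q(x')$, and let $c,c'$ be recorded centers within $\eta$ of them. The triangle inequality under $s_{c,c'}$ gives $d(c,c')\le4\eta$. Therefore
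$$d(x,x')\le6\eta.\tag{8}$$

**Choosing representatives.** Call a state $q$ *important* if $\mathrm{reach}(q)\ge\eta$. By Lemma 6.2, the explorer stops there with probability at least $\rho\eta$.

Consider the event that the explorer's trace $x$ is not good, or has a non-good extension $xio$ with $M(o\mid q(x),i)\ge\eta$. Its probability is at most $(2+2a/\eta)\cdot4\beta<\rho\eta$. So every important $q$ has a good trace $x_q$ leading to it for which all these extensions are good. The empty trace is also good, since $\mu(\varnothing)\ge\lambda/2>4\beta$.

**Propagating the error.** Let $\Delta_t(x)$ be the maximum, over strategies, of the $t$-step total variation distance between $M$ from $q(x)$ and $\hat M$ after $x$. Let $\omega_t(q)$ be the maximum probability of visiting an unimportant state within $t$ steps from $q$. We claim that, for good $x$ and $t\le H$,
$$\Delta_t(x)\le(7+b)\eta t+\omega_t(q(x)).$$

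This is clear if $t=0$ or $q=q(x)$ is unimportant. Otherwise, replace $x$ by $x_q$, which costs $6\eta$ by (8). Since $W$ contains the constant strategies, the laws of the first output then differ by at most $\eta$. Thus
$$\Delta_t(x)\le7\eta+\max_i\sum_oM(o\mid q,i)\,\Delta_{t-1}(x_qio).$$
Outputs of probability less than $\eta$ contribute at most $b\eta$. The induction hypothesis applies to the others and proves the claim.

Since $\omega_H(q_0)\le n\eta\le H\eta$, we obtain $\mathrm{Dist}(M,\hat M)\le(8+b)H\eta=\varepsilon$. ∎

### 6.4 Convergence of the tester

*Proof of Theorem 6.1.* Define a prior on machines with states $1,\dots,n$ and initial state $1$. Choose a successor uniformly for every state, input, and output. Choose each output distribution independently and uniformly from the simplex.

In round $r$, let $\hat M_r$ be the posterior mixture given the earlier rounds, and perform the test of $\hat M_r$. After $R$ rounds, return $\hat M_r$ for a uniformly random $r\le R$.

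Consider a sequence of $l$ outputs with counts $(l_o)$. The uniform mixture over the simplex gives it probability
$$\binom{l+b-1}{b-1}^{-1}\frac{\prod_ol_o!}{l!}.$$
This is at least $(l+1)^{-b}$ times its probability under any fixed distribution. The true successor function has prior probability at least $n^{-abn}$. So, on any data with $T$ steps in total, the likelihood ratio of $M$ to the mixture is at most $(n(T+1))^{abn}$.

Each test takes $2^{O(n)}$ steps in expectation, so $\mathbb ET\le\bar T$ for a known $\bar T=2^{O(n)}R$. The chain rule for divergence, Lemma 6.3, and Jensen's inequality give
$$\gamma\sum_{r=1}^R\Pr\big(\mathrm{Dist}(M,\hat M_r)>\varepsilon\big)\le abn\ln\big(n(\bar T+1)\big).$$
For a suitable $R=2^{O(n)}\varepsilon^{-6}\kappa^{(b-1)n}$, the right side is at most $\gamma R/6$. The returned hypothesis then fails with probability at most $1/6$. Aborting after $6\bar T$ steps adds at most $1/6$, by Markov's inequality. ∎

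## 7 Conclusions and future work

We bounded how far the convergence guarantee of ProbBBC can be improved. With a fixed significance level, a large sample size, and Assumption 4.1, its loop can take triply exponentially many rounds. For fixed alphabets and horizons $n\le H\le2^n$, the best possible tester takes $\Theta(\kappa)^{(b-1)n}$ steps. This is superexponential in $n$ exactly when $H/n$ tends to infinity. Both results concern the worst case, so they do not contradict the measurements in [1].

Our tester maintains a mixture over all models. It remains open whether its bound can also be achieved in running time. Another question is whether a test distribution that does not depend on the hypothesis can achieve $\kappa^{O(n)}$ steps.
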